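# The Critical Window of Over-parameterized Deep Equilibrium Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep equilibrium model (DEQ) is defined only if its fixed-point equation has a solution. For ReLU DEQs of width $m$ with Gaussian weights of variance $2\sigma_w^2/m$, the convergence theory of Ling et al. requires $\sigma_w^2<1/8$. The standard He initialization is $\sigma_w=1$, exactly where the infinite-width kernel blows up. We determine what happens there. For $\sigma_w^2=1+\alpha/\sqrt m$, the probability that an equilibrium exists tends to $\Phi(-\alpha/\sqrt5)$, where $\Phi$ is the normal distribution function. Under He initialization it therefore tends to $1/2$. One number, a nonlinear spectral radius of the weight matrix, decides the outcome for the whole training set, and substituting it for $\sigma_w$ restores the kernel formula. Inside this window, equilibria are non-unique with positive probability, the output is not asymptotically Gaussian, and the layer iteration fails to converge. Below it, we give the law of the entire equilibrium vector in closed form, with an error that is exponentially small in $m$ for each fixed $\sigma_w<1$.

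## 1 INTRODUCTION

A deep equilibrium model (Bai et al., 2019) replaces a stack of layers by a solution of $z=\phi(Wz+Ux)$. Its output, its gradient and every theorem about its training presuppose that this solution exists.

Ling et al. (2023) proved that gradient descent (GD) trains wide ReLU DEQs to zero loss. Their main step compares the Gram matrix of the random equilibria with an infinite-width kernel. They assume $\sigma_w^2<1/8$, which makes the layer a contraction. Their kernel, however, is finite for every $\sigma_w<1$ and becomes infinite at $\sigma_w=1$. This is the default scale for ReLU networks (He et al., 2015). Infinite-width theory thus leaves a basic question unanswered: *does a DEQ with the standard initialization have an equilibrium at all?*

We answer it by resolving the transition at finite width. With probability tending to one, except where another limit is shown, the picture is as follows.

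| $1-\sigma_w^2$ | Equilibria | Layer iteration |
|---|---|---|
| above $\sqrt{2\log m/m}$ | exactly one | converges locally |
| below that, but $\gg m^{-1/2}$ | exactly one | does not converge |
| $-\alpha/\sqrt m$ | exist with probability $\Phi(-\alpha/\sqrt5)$, possibly several | does not converge |
| $\ll-m^{-1/2}$ | none | does not converge |

Since the iteration fails in the window, our proof cannot pass through finite depth. We count solutions directly with the Kac–Rice formula. We show that, at the price of a polynomial union bound, any two equilibria may be treated as if they were independent of the weights.

### 1.1 Related Work

**Finite-depth Feedforward Networks.** Hanin and Nica (2020) describe the finite-width fluctuations of deep ReLU networks with independent layers, where the constant $5$ also appears. Caesar (2026) studies a finite-width shift of their edge of chaos. Berlyand et al. (2026) study the stability of fixed points of random autoencoders.

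**Weight-tied Networks and Random Equilibria.** Allen-Zhu et al. (2019) analyze He-initialized recurrent networks whose width is polynomially larger than their depth. Mean-field calculations for threshold-linear and Lotka–Volterra systems predict a transition at $\sigma_w=1$ (Kadmon and Sompolinsky, 2015; Bunin, 2017). Monotonicity arguments give existence and uniqueness for $\sigma_w^2<1/4$ (Winston and Kolter, 2020; Clenet et al., 2022).

The Kac–Rice formula has been used to count equilibria by Wainrib and Touboul (2013), Fyodorov and Khoruzhenko (2016), and Ros et al. (2023). In our model the mean count equals one for every $\sigma_w$, so it cannot locate the transition.

**Over-parameterized DEQs.** Truong (2023) extends Ling et al. (2023) to other activations, and Gao et al. (2023) prove a Gaussian process limit. Both use contraction. Agarwala and Schoenholz (2022) derive the stability threshold of nonlinear DEQs under a freeness hypothesis, and stress that finite-width fluctuations matter near it. We know of no earlier determination, rigorous or heuristic, of the probability of existence at the threshold.

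### 1.2 Contributions

1. We find the width and the exact shape of the transition for the existence of equilibria (Theorem 1).
2. We extend the analysis of the initial Gram matrix into the critical window, using a random effective variance (Theorem 2).
3. We prove an exact finite-width identity between a DEQ and a single Gaussian layer (Theorem 3).
4. We describe the equilibria inside the window, and show that root-finding and infinite depth define different models near it (Theorems 4 and 5).

## 2 PRELIMINARIES

**Notations.** We write $\phi(u)=\max(u,0)$ and use $\|\cdot\|$ for Euclidean and operator norms. The standard Gaussian density on $\mathbb R^m$ is $\varphi$. For $S\subset[m]$, $D_S$ is the coordinate projection and $W_{SS}$ the principal submatrix. Positive constants $c,C$ are absolute unless stated otherwise, and may change between lines. Throughout, $m\ge2$.

### 2.1 Problem Setup

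An *equilibrium* for the input $x$ is a solution $z\in\mathbb R^m$ of
$$z=\phi(Wz+Ux),$$
and the prediction is $a^\top z$. The *layer iteration* is $z^{(l)}=\phi(Wz^{(l-1)}+Ux)$ with $z^{(0)}=0$. Given equilibria $Z=[z_1,\dots,z_n]$ for the training inputs, put $\lambda_0=\lambda_{\min}(Z^\top Z)$. We use the model of Ling et al. (2023) without restricting $\sigma_w$.

**Assumption 1** (Random initialization). Let $\sigma_w>0$. The entries of $W\in\mathbb R^{m\times m}$, $U\in\mathbb R^{m\times d}$ and $a\in\mathbb R^m$ are independent centered Gaussians of variances $2\sigma_w^2/m$, $2/d$ and $1/m$.

**Assumption 2** (Input data). The inputs satisfy $\|x_i\|=\sqrt d$. We put $t_{ij}=x_i^\top x_j/d$.

We write $N$ for the number of equilibria of one fixed input $x$ of norm $\sqrt d$.

### 2.2 Well-Posedness

Let $b=Ux$. Almost surely, every matrix $I-WD_S$ is invertible and no vector $h^S=(I-WD_S)^{-1}b$ has a zero coordinate. An equilibrium with support $S$ exists exactly when the positive coordinates of $h^S$ are those in $S$, and it is then $\phi(h^S)$. Its *index* is $\operatorname{ind}(z)=\operatorname{sign}\det(I-WD_S)$.

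**Lemma 1.** *Let $F\ge0$ satisfy $F(EWE)=F(W)$ for all diagonal sign matrices $E$. For each $S$,*
$$\mathbb E[F(W);\ \text{some equilibrium has support }S]=2^{-m}\,\mathbb EF(W).$$
*In particular, $\mathbb EN=1$.*

*Proof.* The map $(W,b)\mapsto(EWE,Eb)$ preserves the law and sends $h^S$ to $Eh^S$. Exactly one of the $2^m$ choices of $E$ gives the required signs. ∎

This symmetry argument is known; see Serván et al. (2018) and Hanin and Nica (2020).

**Definition 1.** The *nonlinear spectral radius* $\rho=\rho(W)$ is the largest $\lambda>0$ such that $\phi(Wz)=\lambda z$ for some $z\ne0$. If there is none, $\rho=0$.

There are finitely many such $\lambda$, because each is an eigenvalue of some $W_{SS}$. Up to sign they are Pareto eigenvalues in the sense of Seeger (1999). The next lemma is the usual Leray–Schauder argument.

**Lemma 2.** *If $\rho<1$, an equilibrium exists for every $b\in\mathbb R^m$. For $b=Ux$, almost surely on this event, the indices sum to $1$, so $N$ is odd.*

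*Proof.* The solutions of $h=\tau W\phi(h)+b$ are bounded uniformly in $\tau\in[0,1]$. Otherwise a normalized subsequence converges to a unit vector with $h=\tau W\phi(h)$. Then $\tau>0$, and $z=\phi(h)\neq0$ satisfies $\phi(Wz)=z/\tau$, contradicting $\rho<1$. Hence $h\mapsto h-W\phi(h)-b$ has Brouwer degree one on a large ball. ∎

### 2.3 Challenges in the Critical Analysis

Let $Q(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$. Standard Gaussians $u,u'$ with correlation $\cos\theta$ satisfy $2\mathbb E\phi(u)\phi(u')=Q(\cos\theta)$.

**Definition 2.** For $0\le r<1$, the *population Gram matrix* $K(r)$ is given by
$$K_{ij}(r)=\frac{Q(\cos\theta_{ij})}{1-r^2},\qquad \cos\theta_{ij}=r^2Q(\cos\theta_{ij})+(1-r^2)t_{ij}.$$

The kernel of Ling et al. is $K(\sigma_w)$. In the window, the gap $1-\sigma_w^2$ is no larger than the sampling fluctuations of a single layer. Concentration around a deterministic limit therefore cannot decide existence. We must instead show that all equilibria and all nonlinear eigenvectors share the *same* fluctuation, up to $o(m^{-1/2})$.

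## 3 MAIN RESULTS

### 3.1 Existence in the Critical Window

**Theorem 1.** *For all $m,n,d$ and $\sigma_w$, consider the events "every $x\in\mathbb R^d$ has an equilibrium" and "at least one of $x_1,\dots,x_n$ has an equilibrium". The probability of each differs from*
$$\Phi\Big(\sqrt{m/5}\,(\sigma_w^{-2}-1)\Big)$$
*by at most $C(\log mn)^{2/3}m^{-1/6}$.*

The reason is that the sufficient condition of Lemma 2 is nearly necessary, and $\rho$ has Gaussian fluctuations.

**Theorem 2.** *Let $\log(mn)\le L\le cm$, $\varepsilon=\sqrt{L/m}$ and $\gamma=1-\rho^2$. There is an absolute constant $C_0$ such that the following hold with probability at least $1-e^{-L}$.*

*(i) If $\gamma\le-C_0\varepsilon^{3/2}$, no $x_i$ has an equilibrium.*

*(ii) If $\gamma\ge C_0\varepsilon^{3/2}$, every choice of equilibria $z_1,\dots,z_n$ satisfies*
$$\Big|\frac{\gamma\|z_i\|^2}{m}-1\Big|\le\frac{C\varepsilon}{\gamma^{2/3}},\qquad \Big|\frac{z_i^\top z_j}{\|z_i\|\|z_j\|}-\gamma K_{ij}(\rho)\Big|\le C\varepsilon .$$

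*(iii) If in addition $\gamma\lambda_{\min}(K(\rho))\ge C_0n\varepsilon$, then $\lambda_0\ge\frac m2\lambda_{\min}(K(\rho))$.*

*Furthermore,*
$$\sup_u\Big|\mathbb P\Big(\sqrt{m/5}\,(\rho^2/\sigma_w^2-1)\le u\Big)-\Phi(u)\Big|\le C(\log m)^{2/3}m^{-1/6}.\tag{1}$$

### 3.2 The Law of the Equilibria

Let $\xi\sim\mathcal N(0,I_m)$. On the event $\mathcal V$ that the denominator below is positive, define
$$\tilde z=\Big(\frac{2}{1-2\sigma_w^2\|\phi(\xi)\|^2/m}\Big)^{1/2}\phi(\xi).$$

**Theorem 3.** *(i) For all $m$, $\sigma_w$ and bounded measurable $F$,*
$$\mathbb E\sum_{\text{equilibria }z}\operatorname{ind}(z)F(z)=\mathbb E[F(\tilde z);\mathcal V].$$

*(ii) Let $\beta=\mathbb P(\rho\ge1)$ and $\mathcal U=\{\rho<1,\ N=1\}$. Then $\mathbb P(\mathcal U)\ge1-3\beta/2$. For every Borel set $E$,*
$$|\mathbb P(\mathcal U,\ z\in E)-\mathbb P(\mathcal V,\ \tilde z\in E)|\le3\beta/2 .$$

*(iii) If $1-\sigma_w^2\ge C\sqrt{\log m/m}$, then $\beta\le\exp(-cm(1-\sigma_w^2)^2)$.*

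**Theorem 4.** *Fix $\alpha\in\mathbb R$ and distinct inputs $x_1,\dots,x_n$. Let $\sigma_w^2=1+\alpha/\sqrt m$ and $m\to\infty$.*

*(i) The probability that $N$ is positive and even tends to zero, and $\liminf\mathbb P(N\ge3)>0$. For $\alpha=0$,*
$$\tfrac14\le\liminf\mathbb P(N=1)\le\limsup\mathbb P(N=1)<\tfrac12 .$$

*(ii) Condition on all the inputs having equilibria, and select these by any measurable function of $(W,U)$. Let $\zeta$ have the law $\mathcal N(-\alpha,5)$ conditioned to be positive, and let $\xi_0\sim\mathcal N(0,1)$ be independent of it. Jointly in $i,j$,*
$$\frac{\|z_i\|^2}{m^{3/2}}\Rightarrow\frac1\zeta,\qquad m^{1/6}\angle(z_i,z_j)\Rightarrow\big(3\pi\zeta(1-t_{ij})\big)^{1/3},\qquad \frac{a^\top z_i}{m^{1/4}}\Rightarrow\frac{\xi_0}{\sqrt\zeta}.$$
*Moreover, $m^{-7/6}\lambda_0$ is bounded away from zero in probability.*

The limiting output has infinite variance. Because $\lambda_0>0$, GD on $a$ with the quadratic loss and step $1/\|Z\|^2$ fits any labels at a linear rate. So a He-initialized DEQ is undefined on every training input with probability $1/2-o(1)$, and can be trained to zero loss through its output layer with probability $1/2-o(1)$.

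### 3.3 Uniqueness and Infinite Depth

Call an equilibrium with support $S$ *stable* if $W_{SS}$ has spectral radius below one, or $S$ is empty. Such an equilibrium attracts all nearby states.

**Theorem 5.** *Let $m\to\infty$, with $\sigma_w$ depending on $m$, and fix $\kappa>0$.*

*(i) $\mathbb P(N=1)\to1$ if and only if $\sqrt m(1-\sigma_w^2)\to\infty$.*

*(ii) If $1-\sigma_w^2\ge(1+\kappa)\sqrt{2\log m/m}$, the equilibrium is stable with probability tending to one.*

*(iii) If $1-\sigma_w^2\le(1-\kappa)\sqrt{2\log m/m}$, then with probability tending to one no equilibrium is stable and $z^{(l)}$ does not converge.*

## 4 ANALYSIS AT INITIALIZATION

### 4.1 An identity between weight-tied and one-layer models

Put $v=2\sigma_w^2/m$ and $M=[W/\sqrt v,\ \sqrt{d/2}\,U]$. This is a standard Gaussian matrix. For $g\in\mathbb R^m$, let $k$ be its number of positive coordinates, and set
$$R=\|\phi(g)\|,\qquad e=\phi(g)/R,\qquad\chi=2R^2/m .$$
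We study two types of *solutions* of the equation
$$g=Mp(g).\tag{2}$$

- **Type $0$.** On $\{R>0\}$, set $\delta=0$ and $p=(e,0)$. Solutions correspond to the unit eigenvectors $e$ of Definition 1, with $\lambda^2=\sigma_w^2\chi$.
- **Type $x$.** Set $\delta=1-\sigma_w^2\chi$. On $\{\delta>0\}$, set $p=(\sqrt v\,\phi(g),\sqrt{\delta/d}\,x)$. The map $g\mapsto h=\sqrt{2/\delta}\,g$ is a bijection onto $\mathbb R^m$, and
$$g-Mp(g)=\sqrt{\delta/2}\,(h-W\phi(h)-Ux).$$
Solutions therefore correspond to equilibria $z=\phi(h)$, with $\|z\|^2/m=\chi/\delta$.

In both cases $p$ is a **unit** vector whose first block is $se$, where $s=\sqrt{1-\delta}$. Write
$$A=\nabla p(g),\qquad J=I-MA,\qquad w(g)=(\mathbb E[(\det J)^2])^{1/2}.$$

Almost surely no solution lies on a coordinate hyperplane. Indeed, a compact piece of a hyperplane in the domain is covered by $O(r^{1-m})$ balls of radius $r$. When $\|M\|$ is bounded, a solution in one ball forces $\|g-Mp(g)\|=O(r)$ at its center, which has probability $O(r^m)$. So we may apply the Kac–Rice formula (Lemma 5) on the open orthants, where $p$ is smooth.

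Since $\|p\|=1$, the vector $Mp$ is standard Gaussian and $A^\top p=0$. Hence $J$ is independent of $Mp$, as in the linear eigenvalue problem of Edelman et al. (1994).

*Proof of Theorem 3(i) and (ii).* At a solution of type $x$, differentiating the identity above gives
$$J=(I-WD_S)(I+vg\phi(g)^\top/\delta).$$
Thus $\det J=\det(I-WD_S)/\delta$, which has the sign of the index. Weighting by this sign removes the absolute value from the Kac–Rice formula, as in Euler characteristic computations (Adler and Taylor, 2007). The sum is integrable because $\mathbb EN=1$. The rows of $J$ are independent, so $\mathbb E\det J=\det\mathbb EJ=1$. The signed intensity of solutions is therefore $\varphi(g)\mathbf 1\{\delta>0\}$, which is (i).

By Lemma 2,
$$1=\mathbb EN\ge\mathbb P(\mathcal U)+3(1-\beta-\mathbb P(\mathcal U)).$$
Hence $\mathbb E[N;\mathcal U^c]=1-\mathbb P(\mathcal U)\le3\beta/2$. On $\mathcal U$ the index is $+1$, so (ii) follows from (i). ∎

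### 4.2 Bound for one solution

In the next two lemmas, $\log m\le L\le cm$ and $\varepsilon=\sqrt{L/m}$. For a large absolute constant $C_1$, call $g$ *regular* if
$$|2k/m-1|\le C_1\varepsilon,\qquad|\chi-1|\le C_1\varepsilon,\qquad\|g\|\le5\sqrt m,$$
and, for type $x$, also $\delta\ge e^{-C_1L}$.

**Lemma 3.** *For each fixed type, all solutions are regular with probability at least $1-e^{-L}$. Every regular $g$ satisfies $w(g)\le e^{CL}$.*

A first moment controls everything except $R$, whose atypical values can have a large expected count. We exclude those values by showing that they force the sum of the entries of $W$ to be atypical. The proof is in Appendix B.

### 4.3 Bound between two solutions

Fix two types, possibly equal, and use primes for the second. Let $\theta$ be the angle between $p$ and $p'$. Define
$$\Delta=1-ss'-\sqrt{\delta\delta'}\,\frac{x^\top x'}d,\qquad\Psi_\gamma(\theta)=(1-\gamma)\big(Q(\cos\theta)-\cos\theta\big)+\gamma(1-\cos\theta).$$

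**Lemma 4.** *Consider the inequalities*
$$|\chi-\chi'|\le C\varepsilon(\theta+\varepsilon),\qquad|e^\top e'-Q(\cos\theta)|\le C\varepsilon(\theta+\varepsilon)^2.\tag{3}$$

*(i) The expected number of pairs of regular solutions that violate (3) and have $\theta\in[1/m,\pi-1/m]$ is at most $e^{-L}$.*

*(ii) With probability at least $1-4e^{-L}$, all pairs of solutions satisfy (3).*

*(iii) Every pair that satisfies (3) also satisfies*
$$|\Psi_{1-ss'}(\theta)-\Delta|\le C\varepsilon(\theta+\varepsilon)^2,\qquad\theta\le C(\Delta^{1/3}+\varepsilon).\tag{4}$$

The proof is in Appendix C. The factor $\theta$ in (3) is what takes us below the scale $m^{-1/2}$: the nonlinearity forces solutions to be almost parallel, and almost parallel solutions have almost the same $\chi$.

### 4.4 Proofs of the main theorems

*Proof of Theorem 3(iii).* Apply Lemma 3 to type $0$ with $L=cm(1-\sigma_w^2)^2$. For small $c$, it gives $\rho^2\le\sigma_w^2(1+C_1\varepsilon)<1$. ∎

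*Proof of Theorem 2.* The number $\chi_0=\rho^2/\sigma_w^2$ depends only on $M$. We first show that it is positive. Use the same $M$ with $\sigma_w^2=2$. A regular solution of type $x$ would have $\delta=1-2\chi<0$, which is impossible. On the event of Lemma 3 there is thus no equilibrium at this variance, and Lemma 2 gives $\chi_0\ge1/2$. Hence some solution of type $0$ has $\chi=\chi_0$.

Apply Lemmas 3 and 4, with $5L$ in place of $L$, to this auxiliary problem and to all pairs among the types $0,x_1,\dots,x_n$. The total failure probability is at most $e^{-L}$.

Suppose $x_i$ has an equilibrium. Regularity then gives $\sigma_w^2\le2$. Pair its solution with the one that attains $\chi_0$. Here $\Delta=1-s\le\delta$, so (3) and (4) give
$$|\chi-\chi_0|\le C\varepsilon(\delta^{1/3}+\varepsilon),\qquad|\delta-\gamma|\le C\varepsilon(\delta^{1/3}+\varepsilon).\tag{5}$$
By Young's inequality, the last bound is at most $\delta/2+C\varepsilon^{3/2}$. Since $\delta>0$, this proves (i). Parts (ii) and (iii) are deterministic consequences of (3)–(5), derived in Appendix D.

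To prove (1), we may assume $m$ is large. Take $L=\log m$ and use the same $M$ with $\sigma_w^2=1-2C_1\varepsilon$. Lemma 3 gives $\beta\le1/m$. By Theorem 3(ii), up to probability $O(1/m)$ there is a unique solution of type $x$, and its $\chi$ has the law of
$$\frac1m\sum_{i=1}^m2\phi(\xi_i)^2 .$$
Each summand has mean $1$ and variance $4\cdot\frac32-1=5$. Regularity gives $\delta\le C\varepsilon$, so (5) gives $|\chi-\chi_0|\le C\varepsilon^{4/3}$ with probability $1-O(1/m)$. The Berry–Esseen theorem now yields (1), because $\sqrt m\,\varepsilon^{4/3}=L^{2/3}m^{-1/6}$. ∎

*Proof of Theorem 1.* Take $L=\log(mn)$. The claim is trivial if $L>cm$. The first event contains $\{\chi_0<\sigma_w^{-2}\}$ by Lemma 2, and is contained in the second. By Theorem 2(i) and Lemma 3, outside an event of probability $2e^{-L}$ the second event implies $\chi_0\le\sigma_w^{-2}+C\varepsilon^{3/2}$. Now apply (1). ∎

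**Discussion on the comparison with Ling et al. (2023).** For each fixed $\sigma_w<1$, we have $K(\rho)=K(\sigma_w)+O(\varepsilon)$ entrywise with high probability. Theorem 2(iii) then gives their lower bound on $\lambda_0$, up to a constant, at the same order of width and without the restriction $\sigma_w^2<1/8$. In the window, $K(\rho)$ cannot be replaced by $K(\sigma_w)$. The latter has the wrong scale for $\alpha<0$ and is undefined for $\alpha\ge0$.

## 5 CONCLUSION

We determined the critical window of Gaussian ReLU DEQs and found that He initialization lies at its center. Existence and the Gram matrix are governed by one random number, the nonlinear spectral radius.

Our training statement concerns only the output layer. Training $W$ and $U$ inside the window, where equilibria need not be unique, remains open. So do the limiting law of $N$ and the extension of Theorem 1 to non-Gaussian weights.

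## References

- Adler, R. and Taylor, J. (2007). *Random Fields and Geometry*. Springer.
- Agarwala, A. and Schoenholz, S. (2022). Deep equilibrium networks are sensitive to initialization statistics. *ICML*.
- Allen-Zhu, Z., Li, Y., and Song, Z. (2019). On the convergence rate of training recurrent neural networks. *NeurIPS*.
- Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.
- Bai, S., Kolter, J. Z., and Koltun, V. (2019). Deep equilibrium models. *NeurIPS*.
- Berlyand, L., Sarapin, R., Shmalo, Y., Slavin, V., and Sodin, S. (2026). Randomly initialized autoencoders: fixed points and edge-of-chaos. arXiv:2608.14638.
- Bunin, G. (2017). Ecological communities with Lotka–Volterra dynamics. *Phys. Rev. E* 95.
- Caesar, A. (2026). Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582.
- Clenet, M., Massol, F., and Najim, J. (2022). Equilibrium and surviving species in a large Lotka–Volterra system of differential equations. arXiv:2205.00735.
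- Edelman, A., Kostlan, E., and Shub, M. (1994). How many eigenvalues of a random matrix are real? *J. Amer. Math. Soc.* 7.
- Fyodorov, Y. and Khoruzhenko, B. (2016). Nonlinear analogue of the May–Wigner instability transition. *PNAS* 113.
- Gao, T., Huo, X., Liu, H., and Gao, H. (2023). Wide neural networks as Gaussian processes: lessons from deep equilibrium models. *NeurIPS*.
- Hanin, B. and Nica, M. (2020). Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.* 376.
- He, K., Zhang, X., Ren, S., and Sun, J. (2015). Delving deep into rectifiers. *ICCV*.
- Kadmon, J. and Sompolinsky, H. (2015). Transition to chaos in random neuronal networks. *Phys. Rev. X* 5.
- Ling, Z., Xie, X., Wang, Q., Zhang, Z., and Lin, Z. (2023). Global convergence of over-parameterized deep equilibrium models. *AISTATS*. arXiv:2205.13814.
- Rider, B. and Sinclair, C. (2014). Extremal laws for the real Ginibre ensemble. *Ann. Appl. Probab.* 24.
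- Ros, V., Roy, F., Biroli, G., Bunin, G., and Turner, A. (2023). Generalized Lotka–Volterra equations with random, nonreciprocal interactions: the typical number of equilibria. *Phys. Rev. Lett.* 130.
- Seeger, A. (1999). Eigenvalue analysis of equilibrium processes defined by linear complementarity conditions. *Linear Algebra Appl.* 292.
- Serván, C., Capitán, J., Grilli, J., Morrison, K., and Allesina, S. (2018). Coexistence of many species in random ecosystems. *Nat. Ecol. Evol.* 2.
- Truong, L. V. (2023). Global convergence rate of deep equilibrium models with general activations. arXiv:2302.05797.
- Wainrib, G. and Touboul, J. (2013). Topological and dynamical complexity of random neural networks. *Phys. Rev. Lett.* 110.
- Winston, E. and Kolter, J. Z. (2020). Monotone operator equilibrium networks. *NeurIPS*.

## A USEFUL TECHNICAL LEMMAS

**Lemma 5** (Kac–Rice formula). *Let $\mathcal O\subset\mathbb R^q$ be open. Let $H(u,M)\in\mathbb R^q$ be smooth in $u$ and affine in $M$, with a nondegenerate Gaussian density $\pi_u$ for each $u\in\mathcal O$. For measurable $F\ge0$,*
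$$\mathbb E\sum_{u:\,H(u,M)=0}F(u,M)=\int_{\mathcal O}\pi_u(0)\,\mathbb E\big[|\det\nabla_uH|\,F(u,M)\ \big|\ H(u,M)=0\big]\,du .$$

See Azaïs and Wschebor (2009, Theorems 6.2 and 6.4, Proposition 6.5) for continuous weights. Both sides define locally finite measures in $(u,M)$, so the identity extends to measurable weights.

**Lemma 6.** *For deterministic $A$ and square $B$,*
$$\mathbb E[\det(B-MA)^2]=\int_0^\infty e^{-t}\det(B^\top B+tA^\top A)\,dt .$$

*Proof.* The matrix $MA$ has the law of $M'(A^\top A)^{1/2}$, with $M'$ square and standard Gaussian. By continuity and right multiplication, it suffices to treat $A=I$. Expand $\det(B-M')$ in minors of $M'$. Distinct minors are orthogonal in $L^2$, and a minor of order $j$ has second moment $j!=\int_0^\infty e^{-t}t^jdt$. By Cauchy–Binet, the squared complementary minors of $B$ sum to the coefficient of $t^j$ in $\det(B^\top B+tI)$. ∎

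**Lemma 7.** *Let $f_k$ be the density of the norm of a standard Gaussian vector in $\mathbb R^k$, and let $(k)_i=k(k-1)\cdots(k-i+1)$. For $0\le i<k$,*
$$f_k(R)\le Ce^{-(R-\sqrt{k-1})^2/2},\qquad\sqrt{(k-1)_i}\,R^{-i}f_k(R)\le2k^{1/4}f_{k-i}(R).$$

*Proof.* We have $(\log f_k)''\le-1$, and the value at the mode $\sqrt{k-1}$ is bounded by Stirling's formula. This gives the first bound. Let $\mu_j$ be the mean of $f_j$. Then $f_{j+1}(R)=Rf_j(R)/\mu_j$ and $\mu_j\mu_{j+1}=j$. So the left side of the second bound equals $\sqrt{\mu_k/\mu_{k-i}}\,f_{k-i}(R)$. Finally, $\sqrt{2/\pi}\le\mu_j\le\sqrt j$. ∎

**Lemma 8.** *For $\gamma\in[0,1]$ and $\theta,\theta'\in[0,\pi]$,*
$$c\,\theta^2(\gamma+\theta)\le\Psi_\gamma(\theta)\le C\theta^2(\gamma+\theta),\qquad|\Psi_\gamma(\theta)-\Psi_\gamma(\theta')|\ge c(\gamma+\theta+\theta')|\cos\theta-\cos\theta'| .$$

*Proof.* We have $Q'(\cos\theta)=1-\theta/\pi$. As a function of $1-\cos\theta$, $\Psi_\gamma$ therefore vanishes at zero and has the nondecreasing derivative $\gamma+(1-\gamma)\theta/\pi$. Integration gives the first claim. By convexity, each secant slope is at least the slope from zero to its right endpoint. This gives the second. ∎

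## B PROOF FOR SECTION 4.2

Lemmas 3 and 4 involve at most two inputs, so by rotation invariance we may assume $d\le2$. Then $\|M\|\le5\sqrt m$ except with probability $e^{-2m}$, which gives the bound on $\|g\|$. Below, $C_2$ is a large constant, and the constant in $L\le cm$ is chosen afterwards so that $C_2\varepsilon$ is small.

**Step 1: the determinant has polynomial total weight.** For type $0$, the nonzero eigenvalue of $A^\top A$ is $R^{-2}$, with multiplicity $k-1$. For type $x$ and $k\ge1$, the nonzero eigenvalues are $v$, with multiplicity $k-1$, and $v/\delta$; moreover $s=\sqrt vR$. If $k=0$, then $w=1$. For the two types, Lemma 6 gives respectively
$$w^2=\sum_{i<k}(k-1)_iR^{-2i},\qquad w^2\le1+\frac{kv}\delta\sum_{i<k}(k-1)_is^{2i}R^{-2i}.\tag{6}$$
In particular, $w$ depends only on $(k,R)$. By Lemma 7, type $0$ satisfies $wf_k\le2k^{1/4}\sum_{i<k}f_{k-i}$. For type $x$,
$$wf_k(R)\,dR\le f_k(R)\,dR+2k^{3/4}\sum_{i<k}s^if_{k-i}(R)\,\frac{ds}{\sqrt{1-s^2}}.\tag{7}$$
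In both cases, $\int wf_k\,dR\le Cm^2$.

**Step 2: everything except $R$ is typical.** By Lemma 5, the expected number of solutions in a set $E$ is at most $\int_E\varphi w$. Under $\varphi$, given the signs of $g$, the radius $R$ has density $f_k$ and is independent of $(e,\phi(-g))$. So if $E$ does not constrain $R$, this count is at most $Cm^2\,\mathbb P(\xi\in E)$. By Bernstein's inequality, except with probability $Cm^2e^{-cC_2^2L}$, every solution satisfies
$$\Big|\frac{2k}m-1\Big|,\quad\Big|\frac{\|e\|_1}{\sqrt{m/\pi}}-1\Big|,\quad\Big|\frac{\|\phi(-g)\|_1}{m/\sqrt{2\pi}}-1\Big|\ \le\ C_2\varepsilon.\tag{8}$$

**Step 3: the radius when $s\ge1/2$.** Let $T=\mathbf 1^\top W\mathbf 1/(m\sqrt v)$, a standard Gaussian variable. Given $Mp=g$, it is Gaussian with variance at most one and mean
$$\mu(g)=s\|e\|_1(\mathbf 1^\top g)/m .$$
By Lemma 5 and Cauchy–Schwarz, the expected number of solutions with $|T-\mu(g)|>C_2\sqrt L$ is at most $Cm^2e^{-C_2^2L/4}$. Also $|T|\le C_2\sqrt L$ except with probability $2e^{-C_2^2L/2}$.

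Outside these events, every solution has $|\mu(g)|\le2C_2\sqrt L$. If $s\ge1/2$, then (8) gives $|\mathbf 1^\top g|\le Cm\varepsilon$. Since $\mathbf 1^\top g=R\|e\|_1-\|\phi(-g)\|_1$, (8) now gives $|\chi-1|\le C\varepsilon$.

**Step 4: the radius when $s<1/2$.** Suppose $|R-\sqrt k|>C_2\sqrt L$. If $i+1\le C_2^2L/4$, Lemma 7 gives $f_{k-i}(R)\le Ce^{-C_2^2L/8}$. For larger $i$, we have $s^i\le Ce^{-cC_2^2L}$. By (7), the expected number of such solutions is at most $Cm^2e^{-cC_2^2L}$. For all other solutions, (8) again gives $|\chi-1|\le C\varepsilon$.

**Step 5: the gap and the weight.** By (7) and the bound $Rf_k(R)\le C\sqrt m$, the expected number of solutions of type $x$ with $\delta<e^{-C_1L}$ is at most $Cm^2e^{-C_1L/2}$. Since $m\le e^L$, taking $C_2$ and then $C_1$ large proves the first assertion.

For regular $g$, we have $k/R^2\le1+C\varepsilon$. Therefore
$$(k-1)_iR^{-2i}\le\exp\big(C\varepsilon i-i^2/(2m)\big)\le e^{CL}.$$
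For type $x$, also $kv\le k/R^2$ and $1/\delta\le e^{C_1L}$. So (6) gives $w\le e^{CL}$. ∎

## C PROOF FOR SECTION 4.3

**(i)** Apply Lemma 5 to the two equations (2) together. The intensity of pairs is
$$\varphi_\theta(g,g')\,\mathbb E\big[|\det J\det J'|\ \big|\ Mp=g,\ Mp'=g'\big].\tag{9}$$
Here $\theta=\theta(g,g')$, and for a fixed angle $\vartheta$,
$$\varphi_\vartheta(g,g')=(2\pi\sin\vartheta)^{-m}\exp\Big(-\frac{\|g\|^2+\|g'\|^2-2\cos\vartheta\,g^\top g'}{2\sin^2\vartheta}\Big)$$
is the density of $m$ independent Gaussian pairs with correlation $\cos\vartheta$.

Write $p'=p\cos\theta+q\sin\theta$, with $q$ a unit vector orthogonal to $p$. The conditioning affects $J$ only through $Mq$, and $\|Mq\|\le Cm^{3/2}$ in the region considered. Given the rest of $M$, the determinant is an affine function $\det J=b_0+b_1^\top Mq$. Its square is at most $(1+\|Mq\|^2)(b_0^2+\|b_1\|^2)$, and the last factor has mean $w^2$. The same holds for $J'$. By Cauchy–Schwarz and Lemma 3, the expectation in (9) is at most $e^{CL}$.

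Place a grid of mesh at most $m^{-4}$, with $O(m^4)$ points, on $[1/m,\pi-1/m]$. For regular $g,g'$, we have $|\partial_\vartheta\log\varphi_\vartheta|\le Cm^4$ on this interval. So $\varphi_\theta\le C\varphi_\vartheta$ when $\vartheta$ is the grid point nearest to $\theta$.

Under $\varphi_\vartheta$, the variables $\phi(g_i)^2-\phi(g_i')^2$ are centered with sub-exponential norm $O(\vartheta)$. The variables $(\phi(g_i)-\phi(g_i'))^2$ have mean $1-Q(\cos\vartheta)$ and sub-exponential norm $O(\vartheta^2)$. By Bernstein's inequality, except with probability $4e^{-cC_3^2L}$,
$$|\chi-\chi'|\le C_3\varepsilon\vartheta,\qquad\Big|\frac{\|\phi(g)-\phi(g')\|^2}m-1+Q(\cos\vartheta)\Big|\le C_3\varepsilon\vartheta^2.\tag{10}$$
Sum over the grid and take $C_3$ large, decreasing the constant in $L\le cm$ if necessary. The expected number of regular pairs that violate (10) at their nearest grid point is then at most $e^{-L}$.

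Finally, (10) implies (3). This follows from $|\theta-\vartheta|\le m^{-4}$, from $1-Q(\cos\vartheta)\le\vartheta^2/2$, and from the identity
$$1-e^\top e'=\frac{\|\phi(g)-\phi(g')\|^2-(R-R')^2}{m\sqrt{\chi\chi'}}.$$

**(ii)** By (i) and Lemma 3, only the extreme angles remain, and we may assume $\|M\|\le5\sqrt m$.

If $\theta<1/m$, then $\|g-g'\|\le5/\sqrt m$. So $|\chi-\chi'|\le C/m$, and both $e^\top e'$ and $Q(\cos\theta)$ are within $C/m^2$ of $1$.

If $\theta>\pi-1/m$, then $\|g+g'\|\le5/\sqrt m$. So both quantities are at most $C/m$, while regularity gives $|\chi-\chi'|\le C\varepsilon$. In each case (3) holds.

**(iii)** Insert (3) into $\cos\theta=ss'\,e^\top e'+\sqrt{\delta\delta'}\,x^\top x'/d$ and rearrange. This gives the first part of (4). Lemma 8 then gives $c\theta^3\le\Delta+C\varepsilon(\theta+\varepsilon)^2$, which implies the second. ∎

## D PROOF FOR SECTION 3.1

We complete the proof of Theorem 2. Let $\gamma\ge C_0\varepsilon^{3/2}$ and put $\kappa=\varepsilon\gamma^{-2/3}$, which is small when $C_0$ is large. By (5), every equilibrium has $\delta\le3\gamma$, and hence $|\delta-\gamma|\le C\kappa\gamma$. Since $\|z\|^2/m=\chi/\delta$, the first bound in (ii) follows.

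Now pair the solutions for $x_i$ and $x_j$. The angle $\theta_*$ that defines $K_{ij}(\rho)$ satisfies $\Psi_\gamma(\theta_*)=\gamma(1-t_{ij})$. Since $\Delta\le6\gamma$, Lemma 8 and (4) give $\theta,\theta_*\le C\gamma^{1/3}$. Both $1-ss'$ and $\sqrt{\delta\delta'}$ lie between $\delta$ and $\delta'$, and
$$\Delta=\tfrac12(s-s')^2+\tfrac12(\sqrt\delta-\sqrt{\delta'})^2+\sqrt{\delta\delta'}\,(1-t_{ij}).\tag{11}$$
By (3), the first two terms total at most $C\varepsilon^2(\theta+\varepsilon)^2/\gamma$. Therefore (4) yields
$$|\Psi_\gamma(\theta)-\Psi_\gamma(\theta_*)|\le C\kappa\big(\gamma\theta^2+\Psi_\gamma(\theta_*)\big)+C(\varepsilon+\varepsilon^2/\gamma)(\theta^2+\varepsilon^2).$$
Using Lemma 8 and $\varepsilon^2/\gamma\le\gamma^{1/3}$, we obtain
$$|\cos\theta-\cos\theta_*|\le C\kappa(\theta^2+\theta_*^2)+C(\varepsilon+\varepsilon^2/\gamma)(\theta+\varepsilon^2/\gamma)\le C\varepsilon .$$
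As $Q$ is 1-Lipschitz, (3) gives the second bound in (ii).

For (iii), Weyl's inequality bounds the least eigenvalue of the normalized Gram matrix below by
$$\gamma\lambda_{\min}(K(\rho))-Cn\varepsilon\ge\tfrac23\gamma\lambda_{\min}(K(\rho)).$$
Multiplying by $\min_i\|z_i\|^2\ge3m/(4\gamma)$ proves the claim. ∎

## E PROOF FOR SECTION 3.2

### E.1 Proof of Theorem 4(ii)

By (1), $\sqrt m\,\gamma\Rightarrow\mathcal N(-\alpha,5)$. By Lemma 2 and Theorem 2(i) with $L=\log(mn)$, the conditioning event differs from $\{\gamma\ge m^{-3/5}\}$ by an event of probability $o(1)$. On the latter event, $\varepsilon=o(\gamma^{2/3})$.

Since $Q(\cos\theta)-\cos\theta\sim\theta^3/(3\pi)$, we have $\theta_*^3\sim3\pi\gamma(1-t_{ij})$ as $\gamma\to0$. Theorem 2(ii) now gives $\|z_i\|^2\sim m/\gamma$ and
$$\cos\angle(z_i,z_j)=1-\kappa(1-t_{ij})^{2/3}+o(\kappa),\qquad\kappa=\tfrac12(3\pi\gamma)^{2/3}.$$
The three limits follow, because $a$ is independent of $Z$.

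The normalized Gram matrix equals
$$(1-2\kappa)\mathbf 1\mathbf 1^\top+\kappa\big[2-(1-t_{ij})^{2/3}\big]_{ij}+o(\kappa).$$
All Taylor coefficients of $2-(1-t)^{2/3}$ are positive and summable. Polynomials interpolate arbitrary values at distinct points, so the matrix in brackets is positive definite. Hence $\lambda_0\ge c\,m\gamma^{-1/3}$ with probability tending to one, where $c$ depends on the inputs. ∎

### E.2 Proof of Theorem 4(i)

By Lemma 2, a positive even $N$ requires $\rho\ge1$. By Theorem 2, $\mathbb P(N\ge1,\rho\ge1)\to0$. For $\alpha=0$, the lower bound $1/4$ follows from Theorem 3(ii), since $\beta\to1/2$. It remains to prove that $\liminf\mathbb P(N\ge2)>0$.

We may take $d=1$. Let $N_{\mathcal A}$ count the solutions of type $x$ in
$$\mathcal A=\big\{g:\ |2k-m|\le C_*\sqrt m,\ \ \big|\|g\|^2-m\big|\le C_*\sqrt m,\ \ C_*^{-1}\le\sqrt m\,\delta\le C_*\big\}.$$
We will show that
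$$\lim_{C_*\to\infty}\limsup_m\mathbb E[N-N_{\mathcal A}]=0,\qquad\limsup_m\mathbb EN_{\mathcal A}^2<\infty\ \text{ for each }C_*.\tag{12}$$
These imply that $\limsup_m\mathbb E[N;N>q]\to0$ as $q\to\infty$. On the other hand,
$$\mathbb E[N;N\ge2]=1-\mathbb P(N=1)\ge\mathbb P(N=0)\to\Phi(\alpha/\sqrt5)>0 .$$
So $\mathbb P(2\le N\le q)$ is bounded below for a large fixed $q$, as required. In the rest of the proof, constants may depend on $\alpha$ and $C_*$.

**Step 1: the first moment.** By Lemma 1, the intensity $\varphi(g)\,\mathbb E|\det J|$ gives mass $2^{-m}$ to each orthant. The factor $\mathbb E|\det J|=:\nu_k(\delta)$ depends only on $(k,\delta)$. So $k$ and $\phi(-g)$ have the same law under this intensity as under $\varphi$. It suffices to show that $\sqrt m\,\delta$ is tight in $(0,\infty)$ when $|2k-m|/\sqrt m$ is bounded.

Diagonalize $A^\top A$ and expand along the column that belongs to $v/\delta$. This shows that $\det J$ has the law of $Y_0+\delta^{-1/2}Y_1$, where $(Y_0,Y_1)$ and $(Y_0,-Y_1)$ have the same law, independent of $\delta$. Hence $\nu_k(\delta)=\mathbb E\max(|Y_0|,\delta^{-1/2}|Y_1|)$, and
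$$\nu_k(\delta)\le\max\big(1,\sqrt{\delta'/\delta}\big)\,\nu_k(\delta').$$
Under $\varphi$, given such a $k$, the variable $\sqrt m\,\delta$ has bounded density and bounded second moment. It lies in $[1,2]$ with probability at least $c$. Averaging over $\sqrt m\,\delta'\in[1,2]$ and using the mass of the orthant gives $\nu_k(\delta)\le C(1+(\sqrt m\,\delta)^{-1/2})$. Tightness follows.

**Step 2: reduction to close pairs.** Take $L=\log m$. For large $m$, all points of $\mathcal A$ are regular. Any pair has $\theta\le\pi/2$. For a pair in $\mathcal A$ that satisfies (3), formulas (4) and (11) give
$$\theta^3\le C(\varepsilon+\sqrt m\,\varepsilon^2)(\theta+\varepsilon)^2,$$
so $\theta\le C\log m/\sqrt m$. By Lemma 4(i), pairs at larger angles contribute at most $1$ to the second moment. Since $N\le2^m$, the event $\|M\|>5\sqrt m$ also contributes at most $1$.

Put $u=(g+g')/2$, $y=g'-g$, $\ell=\|p'-p\|$ and $\Lambda=\|y\|/\ell$. It remains to integrate (9) over
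$$g,g'\in\mathcal A,\qquad0<\ell\le C\log m/\sqrt m,\qquad\Lambda\le5\sqrt m .$$
By symmetry, the expectation in (9) may be replaced by $\mathcal D=\mathbb E[(\det J)^2\mid Mp=g,\ Mp'=g']$.

With $c_\ell^2=1-\ell^2/4$, we have $\varphi_\theta=c_\ell^{-m}\varphi(u/c_\ell)\,\ell^{-m}\varphi(y/\ell)$. Since $\|u\|^2\ge m-C\sqrt m$,
$$c_\ell^{-m}\varphi(u/c_\ell)\le\varphi(u)\exp\big(\tfrac12(c_\ell^{-2}-1)(m-\|u\|^2)\big)\le C\varphi(u).$$
In polar coordinates, $\ell^{-m}\varphi(y/\ell)\,dy$ equals $\Lambda f_m(\Lambda)\,d\|y\|/\|y\|$ times the uniform law of the direction.

Write $y=\tau\xi$, and let $u,\xi$ be independent standard Gaussian vectors. The norm of $\xi$ is independent of its direction, so we may impose $|\|\xi\|^2-m|\le2\sqrt m$ at the cost of a factor $2$. Let $\mathcal B$ denote all these constraints. By Lemma 7, the remaining count is at most
$$C\int_0^{C\log m/\sqrt m}\mathbb E\Big[\sqrt m\,\mathcal D\,e^{-(\Lambda-\sqrt{m-1})^2/2};\ \mathcal B\Big]\frac{d\tau}\tau.\tag{13}$$

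**Step 3: the conditional determinant.** Put
$$\omega=\tau\sqrt m,\qquad X=1+\frac{\sqrt m\,|\delta-\delta'|}\tau,\qquad Y=\frac1{\sqrt m}\sum_{i:\,g_ig_i'<0}\xi_i^2 .$$
The difference $(\delta-\delta')/v$ is a sum of independent centered terms with $L^q$ norm at most $C_q\tau$. Each summand of $\sqrt m\,Y$ has $q$-th moment at most $C_q\tau$. Rosenthal's inequality gives, for $q\ge2$,
$$\|X\|_{L^q}\le C_q,\qquad\|Y\|_{L^q}\le C_q(\omega+\omega^{1/q}).\tag{14}$$
On $\mathcal B$, we have $c\tau\le\ell\le C\tau X$ and $|\sqrt{\delta'}-\sqrt\delta|\le C\tau Xm^{-1/4}$.

Consider the Taylor remainder $r=p'-p-Ay$. Its first $m$ coordinates vanish unless $g_ig_i'<0$. These coordinates, and those of $p'-p$, are bounded by $\sqrt v\,|y_i|$. Its last coordinate has absolute value
$$\frac{\big|\delta'-\delta-\nabla\delta^\top y-(\sqrt{\delta'}-\sqrt\delta)^2\big|}{2\sqrt\delta}\le C\tau\omega X^2m^{-1/4},$$
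because $|\delta'-\delta-\nabla\delta^\top y|\le v\|y\|^2$. Also $r^\top p=-\ell^2/2$.

Let $\Pi$ project onto the span of the nearly orthogonal unit vectors $p$ and $(p'-p)/\ell$. These bounds, together with $A^\top p=0$ and $\|\nabla\sqrt\delta\|\le Cm^{-1/4}$, give
$$\|r\|^2\le\frac{C\tau^2}{\sqrt m}(Y+\omega^2X^4),\qquad\|\Pi r\|\le\frac{C\tau}{\sqrt m}(Y+\omega X^3),\qquad\|\Pi A\|\le\frac{CX}{\sqrt m}.$$

Conditionally, $M=\hat M+\tilde M(I-\Pi)$, where $\tilde M$ is standard Gaussian, $\hat M=\hat M\Pi$ and $\|\hat M\|\le C\sqrt m$. Put $B=I-\hat MA$. By Lemma 6,
$$\mathcal D=\int_0^\infty e^{-t}\det H_t\,dt,\qquad H_t=B^\top B+tA^\top(I-\Pi)A .$$
Since $\hat M(p'-p)=y$, we have $By=\hat Mr$ and $(I-\Pi)Ay=-(I-\Pi)r$. Therefore
$$\frac{y^\top H_ty}{\|y\|^2}\le\frac Cm\Big(1+\frac t{\sqrt m}\Big)(Y+Y^2+\omega^2)X^6 .$$

The matrix $B-I$ has rank at most one and norm at most $CX$. Hence $H_t\preceq I+tA^\top A+CX^2qq^\top$ for some unit vector $q$. The right side dominates $I$, so the compression of $H_t$ to $y^\perp$ has determinant at most
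$$CX^2\det(I+tA^\top A)\le CX^2(1+t/\sqrt m)(1+tv)^k .$$
Fischer's inequality bounds $\det H_t$ by the product of the last two estimates. As $kv\le1+C/\sqrt m$,
$$e^{-t}(1+tv)^k\le\exp\big(Ct/\sqrt m-c\min(t^2/m,t)\big).$$
Integrating in $t$ gives
$$\sqrt m\,\mathcal D\le C(Y+Y^2+\omega^2)X^8.\tag{15}$$

**Step 4: decay in $\omega$.** The independent variables $(\phi(g_i')-\phi(g_i))^2/\tau^2$ are bounded by $\xi_i^2$. With $\vartheta=2\arctan(\tau/2)$, their mean is
$$\tfrac12-(1+\tau^2/4)\,\frac{Q(\cos\vartheta)-\cos\vartheta}{\tau^2}\le\tfrac12-c\tau .$$
Recall that $\ell^2=v\|\phi(g')-\phi(g)\|^2+(\sqrt{\delta'}-\sqrt\delta)^2$. On $\mathcal B$ we therefore have
$$\frac m{\Lambda^2}\le1+\frac{X'-c\omega}{\sqrt m},$$
where $X'$ has all moments bounded. If $X'\le c\omega/2$, then $\Lambda\ge\sqrt m+c\omega/4$. Markov's inequality gives
$$\mathbb E\big[e^{-(\Lambda-\sqrt{m-1})^2};\mathcal B\big]\le C(1+\omega)^{-6}.$$
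By (14), (15) and Hölder's inequality, (13) is at most
$$C\int_0^\infty(\omega^{1/4}+\omega^2)(1+\omega)^{-3}\,\frac{d\omega}\omega<\infty .$$
This proves (12). ∎

## F PROOF FOR SECTION 3.3

If $\sqrt m(1-\sigma_w^2)\to\infty$, then $\beta\to0$ by (1), and Theorem 3(ii) gives uniqueness. The converse follows from Theorem 1. This proves (i).

We use the following consequence of the Gumbel limit of Rider and Sinclair (2014): the spectral radius $r_k$ of a $k\times k$ real standard Gaussian matrix satisfies $(r_k-\sqrt k)/\sqrt{\log k}\to1/2$ in probability. For a uniformly random $S$ independent of $W$, the squared spectral radius of $W_{SS}$ is therefore
$$\sigma_w^2\Big(1+(1+o_{\mathbb P}(1))\sqrt{2\log m/m}\Big).$$
By Lemma 1, the expected number of stable equilibria is the probability that this quantity is below one. The expected number of other equilibria is the complementary probability. This proves (ii) and the first claim of (iii).

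It remains to show that, almost surely, any limit of $z^{(l)}$ is stable. The entries of $W$ and $b$ are almost surely algebraically independent over $\mathbb Q$. Every entry of every $z^{(l)}$ lies in the ring $\mathbb Q[W,b]$.

Suppose that $z^{(l)}$ converges to an equilibrium with support $S\neq\emptyset$. No pre-activation of the limit vanishes, so $z_S^{(l+1)}=W_{SS}z_S^{(l)}+b_S$ for all large $l$. Fix such an $l$ and put
$$y=z_S^{(l+1)}-z_S^{(l)}=(W_{SS}-I)z_S^{(l)}+b_S .$$
As a vector of polynomials, $y$ specializes to $b_S$ at $W=I$. Hence $y\ne0$.

The characteristic polynomial of $W_{SS}$ is irreducible over $\mathbb Q(W,b)$. Otherwise, Gauss's lemma and specialization to a companion matrix would factor $\lambda^{|S|}-2$ over $\mathbb Q$. It follows that $y,W_{SS}y,\dots,W_{SS}^{|S|-1}y$ form a basis. Convergence of the iteration gives $W_{SS}^jy\to0$, and therefore $W_{SS}^j\to0$. The limit is stable. ∎
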